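# Robust Learning from Noisy Labels by Black-Box Reduction: Why Anti-adversaries Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary is a sample perturbed against its label, and an anti-adversary is a sample perturbed in favor of its label. This study determines what anti-adversaries contribute when binary labels carry bounded instance-dependent (Massart) noise and the base learner is a black box. The target is assumed to be constant on each perturbation set, and each set has at most $k$ points. For every hypothesis class, we convert a standard noise-tolerant learner with error $\bar\eta<1/2$ into a learner with robust error $\bar\eta+\varepsilon$. The conversion combines softened adversaries and anti-adversaries and needs no clean labels. For fixed $\bar\eta$, it calls the learner $O(\log(k/\varepsilon)\log(1/\varepsilon))$ times, and its running time is polynomial in $k$.

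Two lower bounds are then proved for black-box schemes that submit perturbed training instances. First, anti-adversaries cannot be avoided. For every positive noise bound, there is a threat model in which any scheme that uses only a small fraction of them can be forced to robust error close to $1/2$. This holds even if it reweights and relabels freely and makes superpolynomially many calls. Second, for a fixed noise bound, small $\varepsilon$, and $k\ge1/\varepsilon$, our number of calls is optimal up to a constant factor.

## 1 Introduction

A classifier with a small natural error may still have a large robust error. The usual remedy is adversarial training (Madry et al. 2018). Given a score function $F$, a label $y\in\{-1,+1\}$, and a set $U(x)$ of allowed perturbations, it trains on the adversary

$$x_{\rm adv}\in\arg\min_{z\in U(x)} yF(z). \tag{1}$$

Zhou, Yang, and Wu (2023) conjectured that some samples, notably mislabeled ones, should instead be replaced by the anti-adversary

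$$x_{\text{at-adv}}\in\arg\max_{z\in U(x)} yF(z). \tag{2}$$

They supported the conjecture with experiments and with an analysis of linear classifiers on two Gaussians. In that analysis, the direction is assigned according to whether a label was flipped. Their algorithm learns the direction from clean meta data.

Two questions remain. Can the combination provably deliver robustness for general models when the flipped labels cannot be identified? Does it achieve anything that adversaries cannot achieve after suspicious samples are dropped or relabeled?

We answer both questions positively for black-box training under Massart noise. In this model, each label is flipped with an unknown, instance-dependent probability of at most $\eta<1/2$. Efficient learners for it reach error close to $\eta$, but they generally do not recover the clean labels. They also promise nothing once the noise bound is violated. Eq. (1) can violate the bound completely, because it sends the correct and flipped copies of an instance to different places. Sending both copies to the same place preserves the bound, and it makes one copy an adversary and the other an anti-adversary. The difficulty is to choose that place without knowing the clean label.

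The contributions are as follows.

- For every hypothesis class with a robust target, robust learning under Massart noise is reduced to standard learning under the same noise. The robust error is within $\varepsilon$ of the learner's natural-error guarantee. The same can be ensured on many groups simultaneously (Theorem 1).
- In the black-box model, anti-adversaries are shown to be necessary in the worst case. Selection, reweighting, relabeling, and varied bounds cannot replace them (Theorem 2).
- For a fixed noise bound, small $\varepsilon$, and $k\ge1/\varepsilon$, the optimal number of learner calls is shown to be $\Theta(\log k\log(1/\varepsilon))$. It becomes $\Theta(\varepsilon^{-1}\log k)$ if the boundary error must also be at most $\varepsilon$. Without noise, $O(\log k)$ calls suffice for both goals (Theorem 3 and Corollary 3).

## 2 Related Work

### 2.1 Reductions and Fairness in Robust Learning

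Feige, Mansour, and Schapire (2015) reduced robust learning to empirical risk minimization, and Ahmadi et al. (2024) extended this approach to multiple groups. These reductions tolerate arbitrary labels, but their oracle must handle arbitrary labels as well. That task is intractable even for halfspaces under a complexity assumption (Daniely 2016).

The closest work is that of Montasser, Hanneke, and Srebro (2020). For noise-free labels, they robustify a PAC learner with $O(\log^2k)$ calls and show that $\Omega(\log k)$ calls are needed. Their sample size is independent of $k$, whereas ours grows with $\log k$. We know of no earlier general reduction that needs only a Massart learner with error below $1/2$.

### 2.2 Learning with Noisy Labels

Diakonikolas, Gouleakis, and Tzamos (2019) learned halfspaces with Massart noise to error $\eta+\varepsilon$ in polynomial time. Nasser and Tiegel (2022) showed that efficient statistical query algorithms cannot do substantially better. Robust halfspaces were studied under uniform noise by Montasser, Goel, et al. (2020) and under agnostic noise with distributional assumptions by Zou, Frei, and Gu (2021). Zhu et al. (2021) studied sample selection and re-annotation in adversarial training empirically. Goldwasser et al. (2020) handled Massart noise by denoising first, which requires a nearly Bayes-optimal predictor.

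Diakonikolas et al. (2021) gave a non-robust booster for Massart noise. Two of their ideas are used here: treating both labels symmetrically, and hiding noisy points that expose label-dependent reweighting. Our teacher updates follow the squared-loss argument of Trevisan, Tulsiani, and Vadhan (2009) and Hébert-Johnson et al. (2018). The correction step resembles agnostic boosting (Kalai and Kanade 2009; Feldman 2010), and the student is a smooth booster (Servedio 2003; Barak, Hardt, and Kale 2009).

## 3 Theoretical Investigation

This section states the results. The algorithm is given in Section 4, and the proofs are given in the Appendix.

### 3.1 Notation

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$. Each $x$ has a known set $U(x)\ni x$ with $|U(x)|\le k$, where $k\ge2$. All functions are assumed measurable, and $\operatorname{sign}0=+1$. The natural, boundary, and robust errors are

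$$\begin{aligned}\mathcal R_{\rm nat}(f)&=\Pr(f(x)\ne y),\\ \mathcal R_{\rm bdy}(f)&=\Pr(\exists z\in U(x):f(z)\ne f(x)),\\ \mathcal R_{\rm rob}(f)&=\Pr(\exists z\in U(x):f(z)\ne y).\end{aligned}$$

The distribution $D$ is *$\eta$-Massart* for a target $c$ if $\Pr(y\ne c(x)\mid x)\le\eta$ almost surely. The target is *robust* if $\mathcal R_{\rm bdy}(c)=0$.

An *$(\eta,\bar\eta)$-learner* for a class $\mathcal C$ receives $m$ examples from any $\eta$-Massart distribution with target in $\mathcal C$. With probability at least $1-\delta_0$, it returns a classifier with natural error at most $\bar\eta$. It may behave arbitrarily on other inputs.

A *label-blind perturbation* is a function $\mu(x,z)\ge0$, supported on $z\in U(x)$, with $\mu(x):=\sum_z\mu(x,z)\le1$. Its *mass* is $M=\mathbb E\mu(x)$. To sample from $D_\mu$, draw $(x,y)\sim D$, output $(z,y)$ with probability $\mu(x,z)$, and try again if nothing is output.

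### 3.2 Case I: Training with Both Directions

The first theorem assumes neither a hypothesis class nor a noise model. It only requires the learner to cope with perturbations that are chosen without seeing the label.

**Theorem 1.** *Let $\bar\eta<1/2$, $\gamma=1-2\bar\eta$, and $0<\varepsilon\le1/2$. Suppose that, given $m$ examples from any $D_\mu$ of mass at least $\varepsilon/6$, a learner $\mathcal A$ returns a classifier with error at most $\bar\eta$ on $D_\mu$ with probability at least $1-\delta_0$. Then Algorithm 1 makes at most $T$ calls to $\mathcal A$. With probability at least $1-\delta-T\delta_0$, it outputs a majority vote $f$ with the following guarantees.*

*(a) In mode (a), $\mathcal R_{\rm rob}(f)\le\bar\eta+\varepsilon$ and $T=O(\gamma^{-4}\log(k/\varepsilon)\log(1/\varepsilon))$.*

*(b) In mode (b), $\mathcal R_{\rm rob}(f)\le\bar\eta+\varepsilon$, $\mathcal R_{\rm bdy}(f)\le\varepsilon$, and $T=O(\gamma^{-4}\varepsilon^{-1}\log(k/\varepsilon))$. Moreover, for any given sets $G_1,\dots,G_r\subseteq\mathcal X$ and classifiers $b_1,\dots,b_r$,*

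$$\Pr(x\in G_i,\ \exists z\in U(x):f(z)\ne y)\le\Pr(x\in G_i,\ b_i(x)\ne y)+\varepsilon\quad\text{for all }i.$$

*The algorithm uses $O(Tm/\varepsilon)+\mathrm{poly}(T,1/\varepsilon,\log((r+1)/\delta))$ examples. Its running time is polynomial in this number, $k$, $r$, and the time needed to run $\mathcal A$ and evaluate the sets and classifiers involved.*

Suppose that $D$ is $\eta$-Massart for a robust target $c$. Then so is every $D_\mu$. Indeed, $c(z)=c(x)$, and $z$ is independent of $y$ given $x$. Thus, the noise rate at $z$ is an average of noise rates at the instances $x$. The first corollary follows.

**Corollary 1.** *Let $\mathcal C$ be any class with an $(\eta,\bar\eta)$-learner, where $\bar\eta<1/2$. The conclusions of Theorem 1 hold for every $\eta$-Massart distribution with a robust target in $\mathcal C$.*

Hence, a polynomial-time Massart learner yields a polynomial-time robust Massart learner whenever $U(x)$ can be listed in polynomial time and $1/\gamma$ is polynomially bounded. One example is the learner of Diakonikolas et al. (2021) for unions of a constant number of rectangles. Taking $G_1=\mathcal X$ in part (b) also shows that, under these assumptions, $f$ is nearly as accurate under attack as any given classifier is without attack.

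Groups of different sizes and difficulties can be protected together. Call $\mathcal A$ once on each group to obtain $b_i$, and apply part (b) with $\varepsilon\omega$ in place of $\varepsilon$.

**Corollary 2.** *In the setting of Corollary 1, let $G_1,\dots,G_r\subseteq\mathcal X$ be possibly overlapping groups, each of probability at least $\omega$. With $T=r+O(\gamma^{-4}(\varepsilon\omega)^{-1}\log(k/(\varepsilon\omega)))$ calls and probability at least $1-\delta-T\delta_0$, one obtains a single classifier whose robust error within every group is at most $\bar\eta+\varepsilon$.*

### 3.3 Case II: Training without Anti-adversaries

A *black-box scheme* knows $\mathcal X$, $U$, and all numerical parameters, and it has unlimited computation. It receives $n$ examples and calls the learner adaptively. Each call submits $m$ pairs $(z,y')$, where $z\in U(x)$ for some training instance $x$ and the label $y'$ is arbitrary. The scheme sees each returned function in full and finally outputs any classifier $f$.

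Algorithm 1 is such a scheme. As in the lower bound of Montasser, Hanneke, and Srebro (2020), the class and its learner are chosen after the scheme.

Consider instances with one perturbable coordinate:

$$\mathcal X=[N]\times\{-2,\dots,2\},\qquad U(i,t)=\{(i,t')\in\mathcal X:|t'-t|\le1\}. \tag{3}$$

Below, the target and every output of the learner are signs of scores $F(i,t)=t+a(i)$. All these scores, and all their positive combinations, increase with $t$. They therefore agree on Eqs. (1) and (2). For the instance $(i,t)$ with submitted label $y'$, the adversary is $(i,t-y')$ and the anti-adversary is $(i,t+y')$.

**Theorem 2.** *Fix $0<\eta<1/2$, $\sigma>0$, and $\delta_0>0$. There is $\xi=\xi(\eta,\sigma)>0$ such that the following holds in model (3) for all sufficiently large $m$, every $n$, and all $N$ sufficiently large in terms of these.*

*Suppose that a black-box scheme makes at most $\exp(\xi^2\sqrt m)$ calls, each containing at most $\xi m$ anti-adversaries. Then there are an $\eta$-Massart distribution with a robust target $c$ and an $(\eta,\eta+\sigma)$-learner for $\{c\}$, both with scores of the above form, such that $\mathcal R_{\rm rob}(f)\ge1/2-\sigma$ with probability at least $0.9$.*

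For small $\sigma$, Algorithm 1 reaches robust error $\eta+\sigma+\varepsilon$ on the same problem with $O(\log^2(1/\varepsilon))$ calls. The gap is caused by the noise. With clean labels, one call on adversaries would give robust error at most $\eta+\sigma$, because the learner's outputs are monotone in $t$.

### 3.4 Case III: The Number of Training Rounds

The next theorem applies to all black-box schemes, whichever directions they use.

**Theorem 3.** *Fix $0<\eta<1/2$. There are positive constants $c_\eta,k_0,\varepsilon_0$ with the following property. Let $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$, $\delta_0>0$, and $\bar\eta=\eta+\varepsilon/2$. For all sufficiently large $m$ and every $n$, there is a finite threat model with $|U(x)|\le k$ in which the following hold.*

*(a) Every black-box scheme with at most $c_\eta\log k\log(1/\varepsilon)$ calls can be forced to have $\mathcal R_{\rm rob}(f)>\bar\eta+\varepsilon$.*

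*(b) Every black-box scheme with at most $c_\eta\varepsilon^{-1}\log k$ calls can be forced to have $\mathcal R_{\rm rob}(f)>\bar\eta+\varepsilon$ or $\mathcal R_{\rm bdy}(f)>\varepsilon$.*

*Here "forced" means that the event has probability at least $0.9$ for some $\eta$-Massart distribution with a robust target $c$ and some $(\eta,\bar\eta)$-learner for $\{c\}$.*

**Corollary 3.** *For fixed $\eta\in(0,1/2)$, small $\varepsilon$, $\bar\eta=\eta+\varepsilon/2$, and $k\ge1/\varepsilon$, the numbers of calls in both parts of Theorem 1 are optimal up to constant factors.*

With clean labels, $O(\log(k/\varepsilon))$ calls achieve both goals (see the remark after Lemma 1). Thus, label noise turns the sum $\log k+\log(1/\varepsilon)$ into a product.

### 3.5 Summarization

For a robust target, combining the two directions is sufficient for every class that can be learned under Massart noise. In the black-box model, the anti-adversarial direction is also necessary in the worst case. Its role is to keep the training data inside the noise model that the learner can handle.

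## 4 Methodology

### 4.1 Perturbation Direction

Two models are maintained. The *student* $F:\mathcal X\to\mathbb R$ produces the final classifier. The *teacher* $p:\mathcal X\to[-1,1]$ is used only on unperturbed training instances and supplies a pseudo-label $\hat y=\operatorname{sign}p$. For a scale $\kappa>0$, perturbations are drawn according to

$$\mu(x,z)=\frac{\kappa\,e^{-\hat y(x)F(z)}}{1+\kappa\sum_{z'\in U(x)}e^{-\hat y(x)F(z')}},\qquad z\in U(x). \tag{4}$$

The sample always keeps its observed label $y$. If $y=\hat y(x)$, then $z$ is a softened version of the adversary (1). If $y\ne\hat y(x)$, then $z$ is a softened version of the anti-adversary (2). The teacher therefore plays the role of the weighting network of Zhou, Yang, and Wu (2023), but it uses no clean data.

### 4.2 Training with a Teacher

Every classifier returned by the learner is useful. If it correlates with the teacher on the perturbed samples, then it advances the student. Otherwise, it correlates with the labels but not with the teacher, so it corrects the teacher.

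In mode (a), each correction also yields a gain in accuracy. This gain pays for a larger tolerance $\tau$ in the next phase, which makes the number of phases logarithmic.

Below, $\operatorname{clip}$ is the projection onto $[-1,1]$, and every estimate and call uses fresh examples. In mode (a), $r=0$.

**Algorithm 1.**

1. Call $\mathcal A$ on $D$ to obtain $h_0$. Set $p\leftarrow\gamma h_0$ and $\Gamma\leftarrow0$.
2. **New phase.** Set $\tau\leftarrow(\varepsilon+\Gamma/4)/6$ in mode (a) and $\tau\leftarrow\varepsilon/6$ in mode (b).
3. **Reference.** Estimate $\mathbb E(1-|p|)$ to within $\tau/2$. If the estimate exceeds $3\tau/2$, call $\mathcal A$ with $\mu(x,x)=1-|p(x)|$ to obtain $h$, and set $b_0=p+(1-|p|)h$. Otherwise, set $b_0=p$. Keep $b_0$ fixed during the phase, and let $G_0=\mathcal X$.
4. **Correction.** For $0\le i\le r$, let $u_i=\mathbf 1_{G_i}(b_i-\hat y)$, and estimate $\mathbb E[yu_i]$ to within $\tau/4$. If some estimate exceeds $3\tau/4$, set $p\leftarrow\operatorname{clip}(p+\tau u_i/8)$ for that $i$ and repeat Step 4.
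5. **Student.** Set $F\leftarrow0$ and $\kappa\leftarrow\tau/k$.
   - (i) Define $\mu$ by Eq. (4), and estimate its mass $M$ to within $\tau/2$. If the estimate is at most $3\tau/2$, then output $f=\operatorname{sign}F$ when $\kappa\ge1$, and double $\kappa$ and repeat (i) when $\kappa<1$.
   - (ii) Otherwise, call $\mathcal A$ on $D_\mu$ to obtain $h$. Let $v(x)=\sum_z\mu(x,z)h(z)$.
   - (iii) Estimate $\mathbb E[pv]-\gamma M/2$ to within $\gamma\tau/4$. If the estimate is nonnegative, set $F\leftarrow F+\gamma h/8$ and return to (i). Otherwise, set $p\leftarrow\operatorname{clip}(p+\gamma v/4)$ and $\Gamma\leftarrow\Gamma+\gamma^2\tau/16$, and return to Step 2.

## 5 Conclusions

For binary labels with Massart noise and a robust target, combining adversaries with anti-adversaries reduces robust learning to standard learning for every hypothesis class. Black-box schemes cannot dispense with anti-adversaries in general. In the regime of Corollary 3, they also cannot use asymptotically fewer calls.

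The results have several limits. The reduction enumerates $U(x)$, so it is not efficient for full norm balls. The lower bounds do not apply to methods that exploit the internal structure of a particular learner. The optimal dependence on $\gamma$ and the multiclass case are left open.

## Appendix: Proofs

### A Proof of Theorem 1

Assume that all estimates have the stated accuracy and that every call returns $h$ with $\mathbb E_{D_\mu}[yh(z)]\ge\gamma$. The probability of this event is bounded at the end. Every call then has mass at least $\tau\ge\varepsilon/6$.

Let $V(p)=\mathbb E(y-p(x))^2$. Clipping does not increase $V$, so for any function $u$ and any $a>0$,

$$V(\operatorname{clip}(p+au))\le V(p)-2a\,\mathbb E[(y-p)u]+a^2\,\mathbb Eu^2. \tag{5}$$

**Lemma 1.** *One execution of Step 5 makes $O(\gamma^{-2}\log(k/\tau))$ calls. It either decreases $V$ by at least $\gamma^2\tau/16$ or outputs $f$ with $\Pr(\exists z\in U(x):f(z)\ne\hat y(x))\le4\tau$.*

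*Proof.* Define the nonnegative potential

$$\Phi=\mathbb E\Big[|p(x)|\ln\Big(1+\kappa\sum_{z\in U(x)}e^{-\hat y(x)F(z)}\Big)\Big].$$

Initially, $\Phi\le\tau$. A doubling occurs only when $M\le2\tau$, and it increases $\Phi$ by at most $\mathbb E\ln(1+\mu(x))\le2\tau$. There are at most $\lceil\log_2(k/\tau)\rceil$ doublings.

A call occurs only when $M\ge\tau$. If $F$ is then updated, we have $\mathbb E[pv]\ge\gamma M/4$. Put $\lambda=\gamma/8$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the logarithm in $\Phi$ changes by

$$\ln\Big(1+\sum_z\mu(x,z)\big(e^{-\lambda\hat y(x)h(z)}-1\big)\Big)\le-\lambda\hat y(x)v(x)+\lambda^2\mu(x).$$

Multiply by $|p|$ and use $|p|\hat y=p$. The change in $\Phi$ is at most $-\lambda\gamma M/4+\lambda^2M\le-\gamma^2\tau/64$. Hence, $F$ is updated at most $64\gamma^{-2}(1+2\lceil\log_2(k/\tau)\rceil)$ times.

If the teacher is updated instead, then $\mathbb E[pv]\le3\gamma M/4$. The learner's guarantee gives $\mathbb E[yv]\ge\gamma M$, and $\mathbb Ev^2\le M$ because $|v|\le\mu(x)\le1$. By (5) with $a=\gamma/4$, $V$ decreases by at least $\gamma^2M/16\ge\gamma^2\tau/16$.

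Finally, suppose that $f$ is output, so that $\kappa\ge1$ and $M\le2\tau$. If $f(z)\ne\hat y(x)$ for some $z\in U(x)$, then $\hat y(x)F(z)\le0$, and thus $\mu(x)\ge1/2$. This event has probability at most $2M\le4\tau$. ∎

*Remark.* With clean labels, one may take $p(x)=y=c(x)$. Then $\mathbb E[pv]\ge\gamma M$, so the teacher is never updated. A single execution of Step 5 gives robust and boundary errors of at most $4\tau$.

**Lemma 2.** *Each update in Step 4 decreases $V$ by at least $\tau^2/16$. Every phase starts with $V(p)\le1-\gamma^2-\Gamma$. When Step 4 ends,*

$$\Pr(\hat y\ne y)\le\bar\eta-\Gamma/4+3\tau/2.$$

*Proof.* Since $|b_i|\le1$, we have $pu_i=\mathbf 1_{G_i}(pb_i-|p|)\le0$. An update therefore has $\mathbb E[(y-p)u_i]\ge\mathbb E[yu_i]\ge\tau/2$. As $|u_i|\le2$, the first claim follows from (5) with $a=\tau/8$.

After Step 1, $V=1-2\gamma\,\mathbb E[yh_0]+\gamma^2\le1-\gamma^2$. The second claim follows from the first claim and Lemma 1.

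For the teacher at the start of the phase, the second claim is equivalent to $\mathbb E[yp]\ge(\gamma^2+\Gamma+\mathbb Ep^2)/2$. In either branch of Step 3,

$$\mathbb E[yb_0]\ge\mathbb E[yp]+\gamma\,\mathbb E(1-|p|)-2\tau\ge\gamma+\frac\Gamma2+\frac12\mathbb E(|p|-\gamma)^2-2\tau.$$

When Step 4 ends, $\mathbb E[yu_i]\le\tau$ for every $i$. For $i=0$, this gives $\mathbb E[y\hat y]\ge\gamma+\Gamma/2-3\tau$, which is the third claim. ∎

*Errors.* By Lemmas 1 and 2, the output satisfies

$$\mathcal R_{\rm rob}(f)\le\bar\eta-\Gamma/4+11\tau/2\le\bar\eta+\varepsilon$$

in both modes. In mode (b), $\mathcal R_{\rm bdy}(f)\le4\tau\le\varepsilon$. The inequality $\mathbb E[yu_i]\le\tau$ gives $\Pr(x\in G_i,\hat y\ne y)\le\Pr(x\in G_i,b_i\ne y)+\tau/2$. Adding $4\tau$ proves the group guarantee.

*Calls.* Lemma 2 implies $\Gamma\le1$. In mode (a), each unsuccessful phase multiplies $\varepsilon+\Gamma/4$ by $1+\gamma^2/384$, so there are $O(\gamma^{-2}\log(1/\varepsilon))$ phases. In mode (b), each such phase adds $\gamma^2\varepsilon/96$ to $\Gamma$, so there are $O(\gamma^{-2}\varepsilon^{-1})$ phases. Multiplying by the bound in Lemma 1 gives $T$.

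*Samples and time.* Step 4 makes $O(\varepsilon^{-2})$ updates in total. Hence, there are $O(T+\varepsilon^{-2})$ rounds of estimation. Each round estimates at most $r+1$ bounded means to accuracy $\Omega(\gamma\varepsilon)$. Rejection sampling accepts with probability at least $\varepsilon/6$.

Stop the algorithm if it exceeds any of these budgets. Hoeffding and Chernoff bounds, followed by a union bound over estimates and calls, give the stated sample size and success probability. To evaluate the teacher at $x$, replay its updates. This only requires the stored classifiers on $U(x)$. ∎

### B A Common Construction for Theorems 2 and 3

We construct a random problem on which the scheme fails with probability at least $0.9$. A fixed problem then exists by averaging. The scheme's coins may likewise be fixed.

**Blocks.** Put $\pi=\eta/2$. The domain is partitioned into $N$ blocks. Block $i$ contains an instance $x_i$ together with $U(x_i)$, and $D$ is uniform on $x_1,\dots,x_N$. The target is constant on each block and is therefore robust.

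Independently, each block receives a *kind*, which has a *rate* $q\in[\pi,1-\pi]$. It then receives a subtype as follows.

| Subtype | Probability | Target | Noise rate |
|---|---|---|---|
| noisy-$(+)$ | $\pi$ | $+1$ | $\eta$ |
| noisy-$(-)$ | $\pi$ | $-1$ | $\eta$ |
| clean-$(+)$ | $q-\pi$ | $+1$ | $0$ |
| clean-$(-)$ | $1-q-\pi$ | $-1$ | $0$ |

Given only the kind, $\Pr(y=+1)=q$. For large $N$, the $n$ training examples lie in distinct blocks except with probability at most $n^2/N$. We assume that they do. Each training block then has one *observed label*.

**The learner.** Define

$$C_1=\frac8{\pi(1-2\eta)}+\frac4{\pi\eta},\qquad C_0=4C_1+\frac4\eta,\qquad\xi=\frac\sigma{C_0+2}.$$

The learner has an ordered list of *candidates* that starts with $h_0$ and ends with $c$. It also has a family of subsets of $\mathcal X$ called *cells*. The sizes of the list and the family do not depend on $m$ or $N$. For a cell $K$ and $s=\pm1$, let $K_s$ be the part of $K$ that lies in noisy-$s$ blocks.

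Given a list $S$ of $m$ pairs, call a block *heavy* if it contains more than $\sqrt m$ of them. Call the pairs outside heavy blocks *light*, and put

$$e(h,K)=\frac1m\sum_{\text{light }(z,y')\in S,\ z\in K}\big(\mathbf 1\{h(z)\ne y'\}-\eta\big).$$

The learner proceeds in three steps.

1. If $e(c,K_s)>\xi$ for some $K$ and $s$, it raises an *alarm* and selects $h_0$.
2. Otherwise, it selects the first candidate with $e(h,\mathcal X)\le C_0\xi$, or $h_0$ if there is none.
3. It overwrites the selected candidate on each heavy block by the majority submitted label of that block, and returns the result.

**Lemma 3.** *For all sufficiently large $m$, independently of $N$, this is an $(\eta,\eta+\sigma)$-learner for $\{c\}$.*

*Proof.* Let $S$ be drawn from an $\eta$-Massart distribution for $c$. Consider the following bounded functions of $(z,y)$, where $H$ is any union of at most $\sqrt m$ blocks:

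- the function $\mathbf 1\{c(z)\ne y\}-\eta$, restricted to $H$, to $\mathcal X\setminus H$, or to some $K_s\setminus H$;
- the error indicator of any candidate overwritten on $H$ by one label per block.

On $2m$ points, these functions induce $O((4m+1)^{\sqrt m})=e^{o(m)}$ patterns. By the Vapnik–Chervonenkis inequality, for large $m$ all their empirical means are within $\xi$ of their expectations with probability at least $1-\delta_0$.

The functions of the first type have nonpositive expectations. Hence, no alarm is raised, and $c$ qualifies in the second step. On heavy blocks, the majority label makes no more errors than $c$. The output therefore has empirical error at most $\eta+(C_0+1)\xi$ and true error at most $\eta+(C_0+2)\xi=\eta+\sigma$. ∎

The next lemma shows that a call that raises no alarm must be nearly label-blind.

**Lemma 4.** *Condition on information that determines the training sample, the list $S$, and which pairs lie in a cell $K$. Suppose that the subtypes and candidate values on different training blocks are conditionally independent. Suppose also that there are $q_+,q_->0$ with $q_++q_-=1$ such that each pair in $K$ whose block has observed label $y$ lies in a noisy-$s$ block with probability*

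$$\pi(1-\eta)/q_y\ \text{ if }s=y,\qquad\pi\eta/q_y\ \text{ if }s=-y. \tag{6}$$

*Among the light pairs in $K$ with observed label $y$, let $mq_yA_y$ have submitted label $y$, and let $mq_yB_y$ have submitted label $-y$. With probability at least $1-3e^{-2\xi^2\sqrt m}$, either an alarm is raised or both of the following hold.*

*(i) $B_++B_-+|A_+-A_-|\le C_1\xi$.*

*(ii) For a given candidate $h$, $e(h,K)\le(C_1+1)\xi$, provided that the conditional probability $r_y$ of $h(z)\ne y$ depends only on the observed label $y$ and satisfies $q_+r_++q_-r_-\le\eta$.*

*Proof.* Each of $e(c,K_+)$, $e(c,K_-)$, and $e(h,K)$ is a sum of independent block terms. The range of a term is at most its block's share of $S$. The squared shares of the light blocks sum to at most $m^{-1/2}$. By Hoeffding's inequality, each one-sided deviation of size $\xi$ has probability at most $e^{-2\xi^2\sqrt m}$.

Exclude the downward deviations of the first two sums and the upward deviation of the third, and suppose that there is no alarm. By (6), for $s=\pm1$,

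$$2\xi\ge\mathbb E\,e(c,K_s)=\pi\big[(1-\eta)^2B_s-\eta^2B_{-s}+\eta(1-\eta)(A_{-s}-A_s)\big].$$

Adding the two inequalities gives $B_++B_-\le4\xi/(\pi(1-2\eta))$. The inequality in which $A_{-s}\ge A_s$ gives $|A_+-A_-|\le4\xi/(\pi\eta)+B_++B_-$. This proves (i). For (ii),

$$\mathbb E\,e(h,K)\le\sum_yq_yA_y(r_y-\eta)+B_++B_-\le|A_+-A_-|+B_++B_-\le C_1\xi.\qquad∎$$

By Bayes' rule, (6) holds if all that is known about a block is its observed label, that its kind belongs to a given set, and information that is independent of its subtype and label given its kind and that does not further distinguish the kinds in that set. In this case, $q_+$ is the average rate of the set.

### C Proof of Theorem 2

There are two equally likely kinds, $g=+1$ with rate $1-\eta$ and $g=-1$ with rate $\eta$. Block $i$ is $\{i\}\times\{-2,\dots,2\}$, and $x_i=(i,g_i)$. Thus, the second coordinate predicts the label, but an attack can erase it.

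The candidates are $h_0(i,t)=\operatorname{sign}t$ and $c$. The target and all possible outputs have scores $t+a(i)$ with $a(i)\in\{0,\pm3\}$. The four cells are

$$K^g=\{(i,t):g_i=g,\ t\ne0\},\qquad K^{g,0}=\{(i,0):g_i=g\},\qquad g=\pm1.$$

Consider a simulated run in which every call is answered by $h_0$, overwritten on heavy blocks. Its lists depend only on the training sample. Lemma 4 therefore applies to every call and cell, with $q_g=1-\eta$ and $q_{-g}=\eta$.

Submitted points in $K^g$ have $h_0=g$, so $q_+r_++q_-r_-=\eta$. Without an alarm, part (ii) gives $e(h_0,K^g)\le(C_1+1)\xi$.

In $K^{g,0}$, every pair with submitted label $-g$ is an anti-adversary. Hence, $\eta A_{-g}\le\xi$. Without an alarm, part (i) bounds the share of light pairs in this cell by

$$\max_yA_y+B_++B_-\le(1/\eta+C_1)\xi.$$

Summing over the four cells gives $e(h_0,\mathcal X)\le C_0\xi$. Thus, the real learner selects $h_0$ whether or not it raises an alarm. By a union bound over calls and cells, the real and simulated runs coincide except with probability $12e^{-\xi^2\sqrt m}$.

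The simulated output $f$ depends only on the training sample. For a block outside that sample, $y$ is uniform when averaged over the kind and subtype, and $(i,0)\in U(x_i)$. The errors of $f(i,0)$ on these blocks are therefore independent variables in $[0,1]$ with mean $1/2$. Hoeffding's inequality gives $\mathcal R_{\rm rob}(f)\ge1/2-\sigma$ with probability tending to one as $N\to\infty$. ∎

### D Proof of Theorem 3

The construction is a chain of overlapping links. Each call reveals at most one more level of the chain. Until the whole chain is revealed, every accurate classifier must cut one of its links.

**Construction.** Let $\sigma=\varepsilon/2$ and $k'=k-1$. A set $Z$ of $Nk'$ *names* is arranged uniformly at random into $N$ ordered $k'$-tuples $x_1,\dots,x_N$. Let $\mathcal X=Z\cup Z^{k'}$. For a tuple $x$, the set $U(x)$ consists of $x$ and its entries. For a name $z$, let $U(z)=\{z\}$.

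Block $i$ contains the entries of $x_i$. For the purposes of blocks, cells, candidates, and the target, every tuple is treated as its first entry.

Choose masses $w_1,\dots,w_J$ with total $w\le\eta(1-2\eta)/16$. The kinds are as follows.

| Kind | Probability | Rate | Level of each name |
|---|---|---|---|
| top | $1/2$ | $1-\eta$ | $0$ |
| link $j$ | $w_j$ | $1-\pi$ | $(j-1)L+d$ |
| bottom | $1/2-w$ | $q_0$ | $\infty$ |

The rate $q_0$ is defined by $w(1-\pi)+(1/2-w)q_0=\eta/2$, which gives $\pi\le q_0\le\eta$. The depths $d\in\{0,\dots,L\}$ are drawn independently for each name, and independently of the subtype, with $\Pr(d\ge\ell)=\pi^\ell$. Every depth thus has probability at least $\pi^L$.

Let $L$ be the largest integer with $k'\pi^L\ge2\ln(8/\eta)$. For large $k_0$, we have $L\ge1$, $L=\Theta_\eta(\log k)$, and $2^{-k'}\le\pi$.

The candidates are $h_0,\dots,h_{JL},c$, where $h_\theta=+1$ exactly on the names of level at most $\theta$. Call link $j$ *open at $\theta$* if $(j-1)L\le\theta$. For each $\theta<JL$, there are four cells:

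1. the names in top blocks;
2. the names in links that have level at most $\theta$;
3. the names in open links that have level above $\theta$;
4. the names in all remaining links and in bottom blocks.

**Each call reveals at most one level.** Let $\mathcal V_\theta$ consist of the training sample, the function $\min(\text{level},\theta+1)$ on $Z$, and the kind of every training block that is top or an open link. Given $\mathcal V_\theta$, the training blocks are independent, and each of the four cells satisfies (6). The condition of Lemma 4(ii) also holds for $h_{\theta+1}$ in each cell, as follows.

- In cells 1 and 2, $h_{\theta+1}=+1$. Its errors are $\eta$ and $\pi$, respectively.
- In cell 3, the level exceeds $\theta+1$ with conditional probability at most $\pi$, independently of $y$. The error is at most $2\pi=\eta$.
- In cell 4, the average rate is at most $\eta$. It equals $\eta$ when all links are included, and removing links lowers it. The constant $-1$ thus has error at most $\eta$. The candidate $h_{\theta+1}$ differs from it only on link names, where predicting $+1$ is better.

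Consequently, let $S$ be any list determined by $\mathcal V_\theta$. Except with probability $12e^{-2\xi^2\sqrt m}$, either an alarm is raised or $e(h_{\theta+1},\mathcal X)\le4(C_1+1)\xi\le C_0\xi$. In both cases, the learner selects some $h_{\theta'}$ with $\theta'\le\theta+1$.

Suppose that the scheme makes $T<JL$ calls. Fix a sequence $\theta_1,\dots,\theta_T$ with $0\le\theta_t\le t$, and simulate the scheme with the answers $h_{\theta_t}$, overwritten on heavy blocks. In this simulation, the $t$-th list is determined by $\mathcal V_{t-1}$, and the output is determined by $\mathcal V_T$.

There are at most $(T+1)^T$ such sequences. Take a union bound over all sequences and calls, and use induction on $t$. For large $m$, the real run equals one of these simulations with probability at least $0.99$.

**Reduction to independent names.** Fix one simulation and its output $f$. Call $\min(\text{level},T+1)$ the *class* of a name. Let $a_\ell$ be the fraction of non-training names of class $\ell$ on which $f=+1$.

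Condition on $\mathcal V_T$ and on the kinds, subtypes, and level patterns of the non-training blocks. The non-training names of each class then fill the positions of that class in uniformly random order. With probability tending to one, each class has $\Theta(N)$ names. Up to total variation $O(1/N)$, the values of $f$ on the names of any two blocks are therefore independent, with $\Pr(f=+1)=a_\ell$ in class $\ell$.

By Chebyshev's inequality and the law of large numbers, the robust and boundary errors witnessed by names differ by $o(1)$, in probability as $N\to\infty$, from those in the following *ideal model*. A block is drawn from the prior, and its names independently receive $f=+1$ with the probabilities $a_\ell$. This holds simultaneously for the finitely many simulations.

**Errors in the ideal model.** Within a kind of rate $q$, the values of $f$ are independent of $y$ and are i.i.d. Their probability $a$ of being $+1$ is an average of the relevant $a_\ell$. The robust accuracy on the kind is at most

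$$\psi(a)=qa^{k'}+(1-q)(1-a)^{k'}.$$

This function is convex, and $\psi(1/2)=2^{-k'}\le\min(q,1-q)$. Hence, $\psi(a)\le1-q$ for $a\le1/2$, and $\psi(a)\le q$ for $a\ge1/2$.

Compare $f$ with the rule that predicts $+1$ on top blocks and $-1$ elsewhere. This rule has error exactly $\eta$, and $f$ cannot outperform it on top or bottom blocks.

First, suppose that $a_0<1/2$ or $a_{T+1}\ge1/2$. Then $f$ loses at least $(1-2\eta)/4$ on the top or bottom blocks and gains at most $w$ on the links. Thus,

$$\mathcal R_{\rm rob}(f)\ge\eta+(1-2\eta)/5\ge\eta+2\varepsilon$$

when $\varepsilon_0$ is small.

Otherwise, let $\ell\le T$ be the last index with $a_\ell\ge1/2$. Since $\ell<JL$, some link $j$ contains both levels $\ell$ and $\ell+1$. A block of this link has no name of level $\ell$ with $f=+1$ with probability at most $(1-\pi^L/2)^{k'}\le\eta/8$. The same bound holds for level $\ell+1$ and $f=-1$.

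The block therefore receives both predictions with probability at least $1-\eta/4$. The robust accuracy on link $j$ is at most $\eta/4$, whereas the comparison rule has accuracy $\eta/2$. All later links have $a<1/2$ and provide no gain. It follows that

$$\mathcal R_{\rm rob}(f)\ge\eta+\frac{\eta w_j}4-\sum_{i<j}w_i,\qquad\mathcal R_{\rm bdy}(f)\ge\frac78w_j. \tag{7}$$

**Choice of masses.** For part (a), take $w_j=\varepsilon(16/\eta)^j$, with $J$ as large as the bound on $w$ allows. Then $J=\Theta_\eta(\log(1/\varepsilon))$ and $\sum_{i<j}w_i\le\eta w_j/8$. By (7), $\mathcal R_{\rm rob}(f)\ge\eta+2\varepsilon$, which exceeds $\bar\eta+\varepsilon$ by $\varepsilon/2$.

For part (b), take $w_j=2\varepsilon$, so that $J=\Theta_\eta(1/\varepsilon)$. By (7), $\mathcal R_{\rm bdy}(f)\ge7\varepsilon/4$ unless the first case applies.

For large $N$, these gaps absorb the $o(1)$ terms. Both conclusions hold whenever $T<JL$, which proves the theorem. ∎
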